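# LEXICOGRAPHIC QUICKEST EVACUATION ON UNIFORM PATH LENGTH NETWORKS: A TIGHT CONDITIONAL CUBIC BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Khadka studied three evacuation problems with $r$ prioritized destinations on a uniform path length (UPL) network with $m$ arcs. We examine how far their running times can be improved. The earliest arrival version (with unlimited vertex capacities), the maximum version and the quickest version can be solved in time $m$, $rm$ and $r^2m$, respectively, up to factors $m^{o(1)}$ and polylogarithmic in the largest input number. Our main result is that $r^2m$ cannot be improved by a polynomial factor, unless $\forall\exists$-sentences about arbitrary Boolean circuits can be decided exponentially faster than by exhaustive search. This holds for unit transit times, and even for approximating the last completion time within a factor $r/4$. The bound $rm$ is optimal in the same sense with respect to circuit satisfiability. Neither result uses the Strong Exponential Time Hypothesis. Unconditionally, a deterministic algorithm for the quickest version that sees the network only through the values of static lexicographic maximum flows needs $\Omega(r^2)$ of them, although $O(r\log r)$ suffice in continuous time.

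**Keywords:** Evacuation planning problem, Uniform path length network, Lexicographic quickest flow, Lower bound

**AMS Subject Classification:** 90B06, 90B10, 68Q17

## 1. Introduction

An evacuation plan with several shelters usually ranks them. The planner may then ask for the largest number of evacuees in each shelter, in order of priority, by a given time. This is the lexicographic maximum dynamic flow (LexMDF) problem. Asking for the same at all times at once gives the lexicographic earliest arrival flow (LexEAF) problem. Fixing the demands of the shelters and minimizing their completion times, in order of priority, gives the lexicographic quickest flow (LexQF) problem.

With one destination, a maximum dynamic flow is obtained from one static minimum cost flow [10], and hence in almost linear time [6]. Polynomial algorithms for lexicographic flows and quickest transshipments were given in [13], and prioritized vertices with capacities were considered in [5]. The time-expanded network of a UPL network splits into layers and can be condensed [12]. Evacuation on a subclass of these networks was treated in [14]. Bhandari and Khadka [4] proposed an algorithm of complexity $O(n^5m^3\log n+n^2m+n\log T)$ for the LexMDF problem on a UPL network with $n$ vertices and time horizon $T$, and applied it to the other two problems.

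For static flows, a quadratic lower bound for single-source maximum flow [3] and a cubic one for all-pairs maximum flow [15] were derived from satisfiability problems on CNF formulas. We borrow from these papers the splitting of the variables into two or three groups. Quantified formulas serve as a source of hardness in [1], and models stronger than CNF formulas in [2]. The simulation of a circuit by a flow with geometrically growing capacities goes back to [11].

Algorithms refuting the Exponential Time Hypothesis, and hence its strong form, were announced in 2026; see [17]. We therefore reduce from unrestricted circuits, for which we know of no exponential improvement over exhaustive search. Our time lower bounds are stated as reductions, so their validity does not depend on any conjecture.

The results are summarized below. The upper bounds are applications of known tools, and the contribution lies in the lower bounds.

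| Problem on a UPL network | Time | A polynomial improvement would |
|---|---|---|
| LexEAF, unlimited vertex capacities | $\widehat O(m)$ | leave no time to read the input |
| LexMDF | $\widehat O(rm)$ | beat exhaustive search for circuit satisfiability |
| LexQF | $\widehat O(r^2m)$ | beat exhaustive search for $\forall\exists$-sentences about circuits |

The last row is the main result. The natural method for the LexQF problem performs a fresh dynamic flow computation for each terminal, and the theorem says that this repetition is, conditionally, unavoidable. The cause is the rounding of completion times to integers. Discrete and continuous time often lead to the same algorithms [9], but here we separate them unconditionally in a query model.

Section 2 fixes the model. Section 3 treats the LexMDF problem and develops the tools. Section 4 characterizes the existence of a LexEAF and corrects a claim of [4]. Section 5 contains the main results on the LexQF problem, and Section 6 concludes the paper.

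## 2. Model discussion

A network $\mathcal N$ has vertex set $V$, a set $A$ of $m$ arcs, positive integer capacities $u$ and transit times $\tau$, and a source $s$ from which every vertex is reachable. It is a *UPL network* if there are levels $\ell(v)$ with $\ell(s)=0$ and $\tau(v,w)=\ell(w)-\ell(v)$ on every arc. The terminal set $\mathcal S\subseteq V\setminus\{s\}$ is ordered as $d=v_1\succ\dots\succ v_r$. We put $\mathcal S_i=\{v_1,\dots,v_i\}$ and write $x(X)=\sum_{v_i\in X}x_i$.

A *dynamic flow* is a finitely supported function $f:A\times\mathbb N_0\to\mathbb N_0$ with $f(a,t)\le u(a)$ and

$$ex_f(v,t):=\sum_{a\in\delta^-(v)}\ \sum_{t'\le t-\tau(a)}f(a,t')-\sum_{a\in\delta^+(v)}\ \sum_{t'\le t}f(a,t')\ \ge\ 0\qquad(v\ne s).\tag{1}$$

Flow may wait anywhere, but it must end in $\mathcal S$. It has *horizon* $T$ if $f(a,t)=0$ for $t>T-\tau(a)$. The three problems of [4] are as follows.

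- **LexMDF.** Given $T$ and vertex capacities $k$ with $k(d)=\infty$, lexicographically maximize $(ex_f(v_i,T))_i$ over flows of horizon $T$ with $ex_f(v_i,T)\le k(v_i)$.
- **LexEAF.** Find one flow such that, for every $t\le T$, the vector $(ex_f(v_i,t))_i$ is the LexMDF vector for horizon $t$.
- **LexQF.** Given positive integer demands $\mu$, lexicographically minimize $(T_1,\dots,T_r)$ subject to $ex_f(v_i,t)=\mu(v_i)$ for all $t\ge T_i$.

For $\varphi:A\to\mathbb R$, let $\partial\varphi(v)$ be the net inflow at $v$. A *static flow* has $0\le\varphi\le u$, $\partial\varphi\ge0$ on $\mathcal S$, and $\partial\varphi=0$ outside $\mathcal S\cup\{s\}$. The maximum static flow value from $s$ to $X\subseteq\mathcal S$ is

$$\rho(X)=\min\{u(\delta^-(Z)):X\subseteq Z\subseteq V\setminus\{s\}\}.$$

Let $U\ge2$ bound all finite input numbers, and let $\widehat O$ hide factors $m^{o(1)}(\log U)^{O(1)}$. We use three known facts.

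**(F1)** The function $\rho$ is monotone and submodular. A vector $x\ge0$ is delivered by a static flow if and only if $x(X)\le\rho(X)$ for all $X$. The flow can be chosen integral if $x$ is integral [16].

**(F2)** Under vertex capacities $k$, the lexicographically maximum deliverable vector $y$ maximizes all prefix sums at once [8, 16], and

$$y(\mathcal S_i)=\min_{Y\subseteq\mathcal S_i}\big(\rho(Y)+k(\mathcal S_i\setminus Y)\big).\tag{2}$$

Hence $y$ is found by one minimum cost circulation, using arcs $(v_i,s)$ of capacity $k(v_i)$ and cost $-(r+1-i)$.

**(F3)** A minimum cost circulation with integer data can be computed deterministically in time $\widehat O(m)$ [6].

A *circuit* $C$ has $\nu$ variables and $\sigma\ge\nu$ binary AND gates, with negations allowed on all wires. Circuit satisfiability asks whether $C$ accepts some input. For $0<\alpha<1$, the problem $\forall\exists_\alpha$ asks whether every assignment of the first $\lceil\alpha\nu\rceil$ variables extends to an accepted input. We say that *exhaustive search can be beaten* for such a problem if, for some fixed $\delta>0$, it can be solved on all circuits in time $2^{(1-\delta)\nu}\sigma^{O(1)}$. Our reductions are deterministic and make one call, so they apply to deterministic and randomized algorithms alike.

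## 3. LexMDF problem on UPL network

### 3.1. Layered plans and the condensed network

Let $D,x\in\mathbb N_0^r$. We call $x$ *$D$-feasible* if some dynamic flow has $ex_f(v_i,t)=x_i$ for all $i$ and all $t\ge\ell(v_i)+D_i-1$. A *layered plan* for $(x,D)$ is a sequence of integral static flows $\varphi_1,\varphi_2,\dots$, called layers, in which $v_i$ receives $x_i$ units in total and nothing after layer $D_i$. Put

$$F_D(X)=\sum_{\theta\ge1}\rho(\{v_i\in X:D_i\ge\theta\}).$$

The *condensed network* $\mathcal N_D$ follows the idea of [12]. Let $D^1<D^2<\cdots$ be the distinct positive entries of $D$, and put $D^0=0$. For each $j\ge1$, take a copy of $\mathcal N$ with capacities multiplied by $D^j-D^{j-1}$, and identify all copies of $s$. Add new terminals $v_i^*$, with an uncapacitated arc from the $j$th copy of $v_i$ to $v_i^*$ whenever $D^j\le D_i$. This network has $O(rm)$ arcs, and its maximum flow function is $F_D$.

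**Lemma 3.1.** *On a UPL network the following are equivalent: (a) $x$ is $D$-feasible; (b) $x(X)\le F_D(X)$ for all $X\subseteq\mathcal S$; (c) there is a layered plan for $(x,D)$.*

*Proof.* Assume (a). By (1) and induction on the level, nothing enters or leaves $v$ before time $\ell(v)$. With $\varphi_\theta(v,w)=f((v,w),\ell(v)+\theta-1)$ we therefore have

$$ex_f(v,\ell(v)+j-1)=\sum_{\theta=1}^{j}\partial\varphi_\theta(v).\tag{3}$$

Fix $X$, and let $Z_\theta$ be the inclusion-minimal set attaining $\rho(\{v_i\in X:D_i\ge\theta\})$. By submodularity of the cut function, $Z_\theta\cap Z_{\theta+1}$ is also optimal for $\theta+1$. Hence $Z_1\supseteq Z_2\supseteq\cdots$.

Let $\pi(v)$ be the number of these sets that contain $v$. Then $\pi(v_i)\ge D_i$ for $v_i\in X$. Now (1) and (3) give

$$x(X)\le\sum_{v\ne s}ex_f(v,\ell(v)+\pi(v)-1)=\sum_\theta\sum_{v\in Z_\theta}\partial\varphi_\theta(v)\le\sum_\theta u(\delta^-(Z_\theta))=F_D(X).$$

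Assume (b). By (F1), an integral flow in $\mathcal N_D$ delivers $x$. It remains to split an integral flow $\varphi\le\Delta u$ in one copy into $\Delta$ layers. Suppose $\Delta\ge2$ and put $\Delta'=\lfloor\Delta/2\rfloor$. Close $\varphi$ to a circulation by arcs from the terminals to $s$. By the integrality theorem, there is an integral circulation $\varphi'$ between the arcwise floor and ceiling of $(\Delta'/\Delta)\varphi$. Then $0\le\varphi'\le\varphi$ on all arcs, and on $A$ we have $\varphi'\le\Delta'u$ and $\varphi-\varphi'\le(\Delta-\Delta')u$. Recursion gives (c).

Finally, a layered plan defines a dynamic flow by $f((v,w),\ell(v)+\theta-1)=\varphi_\theta(v,w)$, and (3) gives (a). □

Our algorithms for the LexMDF and LexQF problems return the optimal vector and a flow in $\mathcal N_D$. Any requested layer of one fixed optimal plan is then obtained in time $\widehat O(m)$, by following one branch of the recursion above.

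**Algorithm 1. LexMDF on a UPL network**

1. Set $D_i=\max\{0,\,T-\ell(v_i)+1\}$ for all $i$.
2. Compute a static lexicographic maximum flow in $\mathcal N_D$, with capacity $k(v_i)$ at $v_i^*$.

**Theorem 3.1.** *Algorithm 1 solves the LexMDF problem on a UPL network in time $\widehat O(rm)$.*

*Proof.* The excess vector of a flow of horizon $T$ is $D$-feasible. Conversely, every path of a layered plan reaches its terminal by time $T$. By Lemma 3.1, the attainable vectors are thus exactly the integral vectors deliverable in $\mathcal N_D$. Apply (F2) and (F3). □

### 3.2. Construction of the circuit network

We need a network in which a circuit accepts exactly when *all source arcs can be saturated*. This is what will allow one terminal to use up a whole layer.

Let $B_1,\dots,B_M$ be circuits with $\sigma$ gates each on $p$ common variables, where $2\le p\le\sigma$. A *literal* is a variable, a gate, or the negation of either. We may assume that each output is the literal of a gate. Going from the last gate to the first, define

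$$K_g=1+2\sum_{g'\text{ reads }g\text{ or }\bar g}K_{g'}.$$

By induction, the $i$th gate of a circuit has $K_g\le3^{\sigma-i}$.

The network $H$ has a source $s$, a vertex $o$, a vertex for each literal, and a vertex $e_g$ for each gate. The $2p$ literals of the variables are shared by all circuits and are called *ports*. The arcs are as follows.

- Each gate $g=\lambda\wedge\lambda'$ has a *supply arc* $(s,g)$ and the arcs
$$(g,\lambda),\quad(g,e_g),\quad(e_g,\bar\lambda),\quad(e_g,\lambda'),\quad(\bar g,\bar\lambda),\quad(\bar g,\bar\lambda').$$
All seven have capacity $K_g$.
- Each circuit has an *output arc* of capacity 1 from $s$ to its output literal.
- With $R=M+\sum_gK_g$, there is an arc $(s,o)$ of capacity $(p-1)R$, and an arc of capacity $R$ from $o$ to every port.

The source arcs have total capacity $pR$.

To obtain unit transit times, put $o$ on level 1 and the ports on level $L=4\sigma+2$. For the $i$th gate $g$ of a circuit, put $g$ and $\bar g$ on level $4(\sigma-i)+2$, and $e_g$ two levels further. Replace each arc by a path of unit-time arcs of the same capacity, and delete unreachable vertices. The result is a UPL network without parallel arcs. It has at least $M\sigma$ and at most $O(M\sigma^2)$ arcs. We continue to call these paths arcs.

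**Example 3.1.** Take one circuit whose only gate $g=\xi_1\wedge\xi_2$ is its output. If the source arcs are saturated, two units enter $g$. Suppose that flow may end only at true ports. For $\xi=(1,1)$, the units follow $g\to\xi_1$ and $g\to e_g\to\xi_2$. For $\xi=(1,0)$, the vertex $e_g$ is a dead end. For $\xi_1=0$, the arc $(g,\xi_1)$ is useless. In the last two cases only one unit can leave $g$.

**Lemma 3.2.** *Let $Y(\xi)$ be the set of ports that are true under an assignment $\xi$.*

*(i) If all of $B_1,\dots,B_M$ accept $\xi$, some integral flow in $H$ delivers exactly $R$ units to each port of $Y(\xi)$.*

*(ii) If a flow from $s$ to $Y(\xi)$ saturates all source arcs, then all of $B_1,\dots,B_M$ accept $\xi$.*

*Proof.* (i) Saturate all supply and output arcs, and process the gates from last to first. Each gate $g'$ will pass on at most $2K_{g'}$ units, and only to true literals. So when $g=\lambda\wedge\lambda'$ is processed, its supply is at $g$, and at most $1+2\sum K_{g'}=K_g$ extra units are at the true one of $g,\bar g$. Route them as follows.

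| Case | Supply | Extra units |
|---|---|---|
| $\lambda$ false | $g\to e_g\to\bar\lambda$ | $\bar g\to\bar\lambda$ |
| $\lambda$ true, $\lambda'$ false | $g\to\lambda$ | $\bar g\to\bar\lambda'$ |
| both true | $g\to\lambda$ | $g\to e_g\to\lambda'$ |

In the end, $R$ units have reached true ports. The $(p-1)R$ units through $o$ bring every true port up to exactly $R$.

(ii) We show, from the ports towards the outputs, that a false literal receives no flow except on its own supply arc, if it has one. This is clear for ports. Let $g=\lambda\wedge\lambda'$.

If $\bar g$ is false, both arcs leaving it enter false literals, so $\bar g$ receives nothing. If $g$ is false, then either $\lambda$ is false and $(g,\lambda)$ is empty, or $\bar\lambda$ and $\lambda'$ are both false and $(g,e_g)$ is empty. Thus at most $K_g$ units leave $g$, and the saturated supply arc accounts for all of them.

Since every output arc carries flow, every output literal is true. □

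**Theorem 3.2.** *Let $\gamma\ge1$ be rational and $0<\varepsilon<1$. Consider UPL networks with unit transit times and $r^\gamma\le m\le r^{\gamma+\varepsilon}$. Suppose that on these networks one can decide in time $(rm)^{1-\varepsilon}(\log U)^{O(1)}$ whether the last entry of the LexMDF vector is zero. Then exhaustive search can be beaten for circuit satisfiability.*

*Proof.* Given $C$, put $p=\lceil\nu/(1+\gamma)\rceil$, $q=2^p$ and $M=2^{\nu-p}=\Theta(q^\gamma)$. For each assignment $b$ of the last $\nu-p$ variables, let $B_b=\neg C(\cdot,b)$. One additional gate $\xi_1\wedge\bar\xi_1$ supplies the constants. Build $H$ for these circuits, and list the assignments of the first $p$ variables as $\xi^1,\dots,\xi^q$.

Extend each port $\lambda$ by a path $\lambda=\lambda^0\to\lambda^1\to\dots\to\lambda^{q-1}$ of capacity $R$. For $\theta=1,\dots,q$, add a terminal $a_\theta$ with an arc of capacity $R$ from $\lambda^{q-\theta}$ for each $\lambda\in Y(\xi^\theta)$. Add a terminal $z$ on level $L+1$, with a separate path of capacity 1 from the head of every source arc of $H$.

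Let $d=a_1\succ\dots\succ a_q\succ z$ and $T=L+q$. Put $k(z)=1$, and $k(a_\theta)=pR$ for $\theta\ge2$. Then $a_\theta$ can use layers $1,\dots,\theta$, and $z$ can use layers $1,\dots,q$.

If $C$ is unsatisfiable, Lemma 3.2(i) gives $pR$ units to $a_\theta$ in layer $\theta$, for every $\theta$. No layer carries more than $pR$ units, so this plan maximizes every prefix sum. Hence $z$ receives nothing in the optimum.

Conversely, suppose $z$ receives nothing in an optimal layered plan. Then every source arc is saturated in all $q$ layers, since otherwise a unit could be added for $z$. Each $a_\theta$ holds at most $pR$ units, and therefore exactly $pR$. So $a_1$ takes all of layer 1, then $a_2$ takes all of layer 2, and so on. By Lemma 3.2(ii), $C$ is unsatisfiable.

If $\sigma>q^{\varepsilon/3}$, exhaustive search already takes time $\sigma^{O(1)}$. Otherwise, $r=q+1$ and $M\sigma\le m=O(M\sigma^2)$ give $r^\gamma\le m\le r^{\gamma+\varepsilon}$ for large $\nu$. Moreover, $rm=O(2^\nu\sigma^2)$ and $\log U=O(\sigma)$. Building and solving the instance thus takes time $(M+2^{(1-\varepsilon)\nu})\sigma^{O(1)}$. □

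By [18], a deterministic algorithm as in Theorem 3.2 would also prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

## 4. Lexicographic earliest arrival flow problem on UPL network

As in [4, Section 4], every terminal now has unlimited capacity; vertices of capacity zero are left out of $\mathcal S$. Theorem 4.1 of [4] asserts that a LexEAF can always be computed when the UPL network is two-terminal series-parallel. With the objective measured by the excess (1), such a flow need not exist.

**Example 4.1.** Take the path $s\to v\to d$ with unit capacities, transit times 1 and 2, and $d\succ v$. The optimum for horizon 2 has two units at $v$. The optimum for horizon 3 has one unit at $d$. That unit must leave $v$ at time 1, so at most one unit is at $v$ at time 2.

Existence is, however, easy to decide on every UPL network. Discard from $\mathcal S$ the terminals of level greater than $T$, and put $\mathcal S^j=\{v\in\mathcal S:\ell(v)\le j\}$.

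**Theorem 4.1.** *Let $y$ be the static lexicographic maximum vector of a UPL network with unlimited terminal capacities. A LexEAF exists if and only if $y(\mathcal S^j)=\rho(\mathcal S^j)$ for all $j\le T$. In that case it is obtained by temporally repeating a static flow that delivers $y$. The test and the static flow take time $\widehat O(m)$.*

*Proof.* Let $y^j$ be the static lexicographic maximum vector for the terminal set $\mathcal S^j$, extended by zeros. By Lemma 3.1 and (F2), the LexMDF vector for horizon $t$ is $\sum_{j\le t}y^j$.

Suppose the condition holds. The sets $X$ with $y(X)=\rho(X)$ are closed under intersection, so they include all sets $\mathcal S_i\cap\mathcal S^j$. Thus $y^j$ agrees with $y$ on $\mathcal S^j$. The optimal amount at $v_i$ for horizon $t\ge\ell(v_i)$ is then $(t-\ell(v_i)+1)y_i$, which temporal repetition delivers.

Conversely, let $f$ be a LexEAF, and put $x_i=ex_f(v_i,\ell(v_i))=y_i^{\ell(v_i)}$. By (1) and (3), the first layer of $f$ has net inflow $x_i$ at $v_i$ and nonnegative net inflow at every $v\ne s$. Hence $x(X)\le\rho(X)$ for all $X$. Submodularity gives $x_i\ge y_i^j$ for $j\ge\ell(v_i)$. Therefore

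$$\rho(\mathcal S^j)\ge x(\mathcal S^j)\ge y^j(\mathcal S^j)=\rho(\mathcal S^j).$$

So $x=y^j$ on $\mathcal S^j$. Taking $j=T$ gives $x=y$, and the condition follows.

All values $\rho(\mathcal S^j)$ come from one further static lexicographic maximum flow, with the terminals ordered by level. □

## 5. Lexicographic quickest flow problem on UPL network

### 5.1. Solution for lexicographic quickest flow problem

Write $T_i=\ell(v_i)+D_i-1$. A layered plan for the first $i$ terminals can always be extended to the others, by sending one unit in each further layer. So the optimal $D_i$ is the least value for which the first $i$ demands have a layered plan, given $D_1,\dots,D_{i-1}$. The same argument shows that $D_i\le\mu(\mathcal S_i)$.

**Algorithm 2. LexQF on a UPL network**

1. For $i=1,\dots,r$, find $D_i$ by binary search. Test each candidate by a maximum flow in the condensed network for the first $i$ terminals.
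2. Return $T_i=\ell(v_i)+D_i-1$ for all $i$, and a flow in $\mathcal N_D$ that delivers $\mu$.

**Theorem 5.1.** *Algorithm 2 solves the LexQF problem on a UPL network in time $\widehat O(r^2m)$.*

*Proof.* The tests are correct by Lemma 3.1 and (F1). There are $O(r\log(rU))$ of them, each on $O(rm)$ arcs. Apply (F3). □

### 5.2. Construction of hard instances

The idea is to give each of $q$ terminals a question that involves $q$ layers. A terminal that cannot finish within these layers is granted one whole further layer. That layer is wide enough to serve it completely, so the first $q$ layers remain available for the next question.

A *test network* is a UPL network with unit transit times and a positive integer $P$, with the following properties. It has vertices $a_1,\dots,a_q,c_1,\dots,c_q$ on a common level, at least 2, and a vertex $z$ on level 2. None of these has outgoing arcs. Moreover:

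**(H1)** The arcs leaving $s$ have total capacity $2P$. The arcs entering each $c_j$ have total capacity $P$.

**(H2)** For every $\theta$, some static flow delivers $P$ units to $a_\theta$ and one unit to $z$.

A pair $(\theta,j)$ is *full* if some static flow delivers $P$ units to each of $a_\theta$ and $c_j$. *Column $j$ is full* if $(\theta,j)$ is full for every $\theta$.

We extend a test network to a LexQF instance. Put $W=q^2P$. Add vertices $h,h'$ one level before the $a_\theta$, each reached from $s$ by its own path of capacity $W$. Add a vertex $d$ and the arcs $(h,a_\theta)$, $(h',c_j)$ and $(h',d)$, all of capacity $W$. All transit times are 1. The $r=2q+2$ terminals and their demands are

$$d\succ a_1\succ\dots\succ a_q\succ c_1\succ\dots\succ c_q\succ z,$$

$$\mu(d)=qW,\qquad\mu(a_\theta)=W+P,\qquad\mu(c_j)=qP,\qquad\mu(z)=1.$$

We write $D(v)$ for the optimal number of layers of terminal $v$.

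**Lemma 5.1.** *We have $D(d)=q$ and $D(a_\theta)=\theta$ for all $\theta$. Suppose a layered plan meets these deadlines and also serves some $c_j$ within $q$ layers. Then column $j$ is full, and no further terminal receives flow in the first $q$ layers.*

*Proof.* The terminal $d$ is reachable only through $h'$, so $D(d)=q$. By (H2), layer $\theta$ can give $a_\theta$ its whole demand, with $W$ units passing through $h$.

One layer brings at most $W+2P$ units to $a_1,\dots,a_q$ together, and

$$\theta(W+P)>(\theta-1)(W+2P)\qquad(\theta\le q).$$

So $a_1,\dots,a_\theta$ cannot all finish within $\theta-1$ layers. By induction, $D(a_\theta)=\theta$.

In a plan as stated, $d$ exhausts the path to $h'$ in each of the first $q$ layers. By (H1), $c_j$ receives at most $P$ units in each of them, and hence exactly $P$. This leaves source capacity $W+P$ per layer for all other terminals. The terminal $a_1$ needs all of it in layer 1. Then $a_2$ needs all of it in layer 2, and so on.

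Thus layer $\theta$ saturates all source arcs and serves only $d$, $a_\theta$ and $c_j$. Removing the flow through $h$ and $h'$ shows that $(\theta,j)$ is full. □

**Lemma 5.2.** *If no column is full, then $T_r=2$. Otherwise $T_r\ge q+2>r/2$.*

*Proof.* Since $\sum_j\mu(c_j)=W$, layer $q+1$ can serve any collection of the $c_j$ entirely through $h'$.

Suppose no column is full. Lemma 5.1 and this observation give $D(c_j)=q+1$ for all $j$. Serve all $c_j$ in layer $q+1$ and each $a_\theta$ in layer $\theta$. By (H2), $z$ can then be served in layer 1. Hence $T_r=\ell(z)=2$.

Otherwise, let $j$ be the first full column. As before, $D(c_1)=\dots=D(c_{j-1})=q+1$, and these terminals need nothing from the first $q$ layers. The flows witnessing that column $j$ is full then serve $c_j$ within $q$ layers, alongside $d$ and the $a_\theta$. So $D(c_j)\le q$. By Lemma 5.1, $z$ receives nothing in the first $q$ layers of an optimal plan. Hence $D(z)\ge q+1$. □

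**Theorem 5.2.** *Let $\gamma\ge1$ be rational, $0<\varepsilon<1$ and $\alpha=1/(2+\gamma)$. Consider LexQF instances on UPL networks with unit transit times and $r^\gamma\le m\le r^{\gamma+\varepsilon}$. Suppose that on these instances one can distinguish $T_r=2$ from $T_r>r/2$ in time $(r^2m)^{1-\varepsilon}(\log U)^{O(1)}$. Then exhaustive search can be beaten for $\forall\exists_\alpha$.*

*Proof.* We may assume that $\nu$ is large. Put $p=\lceil\alpha\nu\rceil$, $q=2^p$ and $M=2^{\nu-2p}=\Theta(q^\gamma)$. Write the given sentence as

$$\forall\eta\in\{0,1\}^p\ \ \exists\xi\in\{0,1\}^p\ \ \exists b\in\{0,1\}^{\nu-2p}:\ C(\eta,\xi,b)=1.$$

List the assignments of the first two groups as $\eta^1,\dots,\eta^q$ and $\xi^1,\dots,\xi^q$.

Build the network $H$ of Section 3.2 for the $M$ circuits $B_b=\neg C(\cdot,\cdot,b)$, which have $2p$ common variables. Join the $p$ ports that are true under $\xi^\theta$ to a new vertex $a_\theta$. Join the $p$ ports that are true under $\eta^j$ to a new vertex $c_j$. All these arcs have capacity $R$. Add an arc $(o,z)$ of capacity 1.

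This is a test network with $P=pR$. Condition (H1) is immediate. Condition (H2) holds because $o$ can receive $(2p-1)R\ge P+1$ units and is joined to every port.

By Lemma 3.2, the pair $(\theta,j)$ is full exactly when $C(\eta^j,\xi^\theta,b)=0$ for all $b$. So the sentence is true exactly when no column is full. By Lemma 5.2, the extended instance has $T_r=2$ if the sentence is true, and $T_r>r/2$ if it is false.

If $\sigma>q^{\varepsilon/3}$, exhaustive search takes time $\sigma^{O(1)}$. Otherwise, $r=2q+2$ and $M\sigma\le m=O(M\sigma^2)$ give $r^\gamma\le m\le r^{\gamma+\varepsilon}$. Finally,

$$r^2m=O(q^2M\sigma^2)=O(2^\nu\sigma^2),\qquad\log U=O(\sigma).$$

Building and solving the instance therefore takes time $\big(2^{(1-2\alpha)\nu}+2^{(1-\varepsilon)\nu}\big)\sigma^{O(1)}$. □

**Remark 5.1.** Large capacities are needed only for deep circuits. The number $K_g$ is the sum of $2^{\text{length}}$ over all paths of the circuit that start at $g$. At most $2^l$ paths of length $l$ end in any one gate, so $K_g\le\sigma4^{\Delta+1}$ in a circuit of depth $\Delta$. For circuits of depth $O(\nu)$, both reductions thus have $U=m^{O(1)}$.

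**Remark 5.2.** The argument of [7] explains why a quantifier alternation appears. An optimal LexQF vector has a certificate that can be checked in time $\widehat O(rm)$. It consists of a flow in $\mathcal N_D$ and, for each $i$, a pair $(X,\pi)$ as in Lemma 3.1 showing that $D_i-1$ layers do not suffice. A deterministic reduction from plain circuit satisfiability that gave a bound polynomially above $rm$ would therefore yield proofs of unsatisfiability checkable exponentially faster than exhaustive search.

### 5.3. Discrete and continuous time

We now restrict the algorithm in place of assuming hardness. The algorithm knows the terminals, their levels and their demands. A *static query* names an ordered subset of the terminals, with positive integer or infinite vertex capacities. Its answer is the static lexicographic maximum vector, that is, the optimal value of the static problem of [5].

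**Theorem 5.3.** *Let $r=2q+2$ with $q\ge2$ even. A deterministic algorithm for the LexQF problem on UPL networks that accesses the network only through static queries needs at least $(r-2)^2/4$ queries in the worst case. This holds even for unit transit times, and even for distinguishing $T_r=2$ from $T_r>r/2$.*

*Proof.* Put $P=q^2/2$, and let $E\subseteq\{1,\dots,q\}^2$ be a hidden set of pairs. Join $s$ to $q^2$ vertices $b_{\theta j}$ by arcs of capacity 1. Join each $b_{\theta j}$ to $z$ and to all of $a'_1,\dots,a'_q,c'_1,\dots,c'_q$ by arcs of capacity 1. If $(\theta,j)\in E$, omit the two arcs from $b_{\theta j}$ to $a'_\theta$ and $c'_j$. Add arcs $(a'_\theta,a_\theta)$ and $(c'_j,c_j)$ of capacity $P$.

Each primed vertex misses at most $q\le P$ of the $2P$ vertices $b_{\theta j}$. Two primed vertices miss a common one only if they are $a'_\theta$ and $c'_j$ with $(\theta,j)\in E$, and then they miss exactly one in common. So the maximum flow value is:

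- $P$ to a single $a_\theta$ or $c_j$;
- $2P-1$ to $\{a_\theta,c_j\}$ with $(\theta,j)\in E$;
- $2P$ to every other nonempty subset of $\{a_1,\dots,a_q,c_1,\dots,c_q,z\}$.

This is a test network whose full pairs are those outside $E$.

Extend it as in Section 5.2. Call a terminal set $X$ *critical* if $X\setminus\{d\}=\{a_\theta,c_j\}$ for some pair $(\theta,j)$. For noncritical $X$, the value $\rho(X)$ does not depend on $E$. For critical $X$, it depends only on whether this pair lies in $E$, and it is at least $2P+2W-1$.

The answer to a query is determined by the values (2) for its prefixes $X$. Let $X$ be noncritical and let $Y\subseteq X$ be critical. Then $X\setminus Y\ne\emptyset$, so

$$\rho(Y)+k(X\setminus Y)\ge2P+2W\ge\rho(X).$$

Such terms can be dropped from (2), and the value for $X$ does not depend on $E$. The prefixes are nested, so all critical prefixes of one query involve the same pair. A query therefore reveals at most whether one pair, determined by the query, lies in $E$.

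An adversary declares each newly examined pair to be outside $E$, unless it is the last unexamined pair of its column, which is put into $E$. While some pair is unexamined, the answers are consistent both with some column being full and with no column being full. By Lemma 5.2, $q^2$ queries are necessary. □

In continuous time, flow rates and completion times are real, and the sums in (1) become integrals. Put $T_i=\ell(v_i)+D_i$ and

$$F_D(X)=\int_0^\infty\rho(\{v_i\in X:D_i\ge\theta\})\,d\theta.$$

The equivalence of (a) and (b) in Lemma 3.1 remains valid. Necessity has the same proof, with $\varphi_\theta(v,w)=f((v,w),\ell(v)+\theta)$ and with $\pi(v)$ the measure of $\{\theta:v\in Z_\theta\}$. For sufficiency, spread the flow of the $j$th copy in $\mathcal N_D$ uniformly over $(D^{j-1},D^j]$.

**Theorem 5.4.** *In continuous time, the optimal LexQF completion times on a UPL network can be found with $O(r\log r)$ static queries and $O(r^2\log r)$ arithmetic operations.*

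*Proof.* The slack $\psi(X)=F_D(X)-\mu(X)$ is submodular. We show by induction that the optimal deadlines satisfy $\psi(\mathcal S_i)=0$.

Suppose $\psi\ge0$ on the subsets of $\mathcal S_{i-1}$ and $\psi(\mathcal S_{i-1})=0$. For any value of $D_i$ and any $X\subseteq\mathcal S_i$ containing $v_i$,

$$\psi(X)=\psi(X)+\psi(\mathcal S_{i-1})\ge\psi(\mathcal S_i)+\psi(X\setminus\{v_i\})\ge\psi(\mathcal S_i).$$

So the first $i$ demands are feasible exactly when $\psi(\mathcal S_i)\ge0$.

As a function of $D_i$, this slack is continuous, nondecreasing and unbounded, and it is negative at zero. Hence the optimal $D_i$ is its least root, which completes the induction.

The function is piecewise linear, with breakpoints among $D_1,\dots,D_{i-1}$. One query evaluates it: if $y$ is the answer for $\mathcal S_i$ in order of nonincreasing $D_j$, with infinite capacities, then $F_D(\mathcal S_i)=\sum_{j\le i}D_jy_j$. Binary search over the breakpoints, followed by linear interpolation, finds $D_i$ with $O(\log r)$ queries and $O(r\log r)$ operations. □

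In discrete time, rounding $D_i$ upwards destroys the equality $\psi(\mathcal S_i)=0$. The construction of Section 5.2 exploits exactly this slack.

## 6. Conclusions

On a UPL network, the LexEAF problem with unlimited capacities, the LexMDF problem and the LexQF problem can be solved in time $\widehat O(m)$, $\widehat O(rm)$ and $\widehat O(r^2m)$, respectively. The last two bounds are optimal up to subpolynomial factors unless exhaustive search can be beaten for circuit satisfiability and for $\forall\exists$-sentences about circuits, respectively. For deterministic algorithms based on static queries, the LexQF problem is unconditionally harder in discrete time than in continuous time.

The networks behind the time lower bounds are sparse, and they are not series-parallel. The best bounds in terms of $n$ for dense networks, and the best bounds for series-parallel UPL networks, are not determined here. The lower bounds also apply to general networks, for which we do not prove matching upper bounds.
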